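# From Local to Global Model Risk: Curves of Martingale Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauldubois [17] computed the first-order model risk that remains after optimal semi-static hedging. We ask how far apart the prices in two calibrated martingale models can be when this local risk is at most one in every calibrated model. For one asset, the answer is the adapted Wasserstein length of the shortest curve of martingale couplings joining the two models. We determine this length, for arbitrary marginals, up to a factor depending only on the exponent $p$. We deduce exactly when it is finite, and when it is comparable to the distance between transition kernels. For any number of assets and a strongly log-concave second marginal, we prove a square-root bound. These are martingale counterparts of theorems of Brenier and Shnirelman on incompressible flows.

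## 1 Introduction

**Model Risk through Sensitivity Analysis.** Let $g(\mu)$ be the value of a position when the prices $(X_1,X_2)$ at two dates have law $\mu$. Model risk can be measured by the growth rate of $\sup g$ over a small ball around $\mu$. This rate was computed for Wasserstein balls by Bartl, Drapeau, Obłój & Wiesel [4], and for adapted Wasserstein balls by Bartl & Wiesel [5]. Sauldubois & Touzi [19] and Jiang & Obłój [16] added the martingale constraint. Higher-order expansions are studied in Sauldubois [18].

Sauldubois [17] allows vanilla options at both dates. This restricts the competing models to the set $\mathcal K$ of martingale couplings of two marginals $\mu_1,\mu_2$. For one asset and a regular model, the rate is then
$$\Upsilon_g(\mu)=\inf_{\mathfrak h}\big\|\partial_x^{\rm ad}(\delta_mg+\mathfrak h)\big\|_{\mathbb L^{p'}(\mu)},$$
where $\mathfrak h$ runs over semi-static hedges.

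These results concern an infinitesimal neighborhood of one model. Martingale optimal transport, see Beiglböck, Henry-Labordère & Penkner [6], studies instead the whole range of prices over $\mathcal K$. We ask how the two are related.

> *If $\Upsilon_g\le1$ at every calibrated model, how large can $g(\mu')-g(\mu)$ be?*

A mean value argument needs a curve of finite length inside $\mathcal K$, and the obvious candidates fail. Mixtures stay in $\mathcal K$ but may have infinite length. Interpolating the price paths changes the second marginal.

**Calibrated Models as an Incompressible Fluid.** View each conditional law of $X_2$ given $X_1$ as one phase of a fluid. Calibration fixes the total density, and the martingale condition pins the center of mass of every phase.

Without pinning, and for Lebesgue measure on a cube, this is the setting of Brenier [8], who constructed generalized flows of finite action; see also Ambrosio & Figalli [1]. In dimension at least three, Shnirelman [22] bounded the length by a power of the distance between the endpoints, and Schiffer & Zizza [21] obtained the exponent one. The geometry of couplings is studied by Conforti, Lacker & Pal [12] and Chaintron & Picco [11], and in the adapted metric by Sauldubois & Zhang [20].

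None of these works imposes the martingale condition along the curve. This condition forbids smoothing the phases by a diffusion that preserves $\mu_2$, because a martingale kernel that preserves $\mu_2$ is the identity. To our knowledge, finiteness of the length was not known even for Gaussian marginals on the line.

**Our contribution: The length of a calibrated deformation.** For one asset, we show that the answer to the question is exactly the length distance $\mathbb D_p$ of $\mathcal K$. We then prove, for all marginals,
$$\mathbb D_p(\mu,\mu')^p\asymp\int\mathbb W_p(\mu^x,\mu'^x)^p\,\mu_1(dx)+\int\frac{J(y)^p}{q(y)^{p-1}}\,dy .$$
Here $q$ is the implied density at the second date, and $J(y)$ is the mean absolute difference between the two date-one prices of the digital option with strike $y$. For several assets, we bound $\mathbb D_2$ by the square root of the distance between the kernels.

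The two upper bounds have different proofs. On the line, each particle travels through a pipe filled with mass from the other phases. The allocation of pipes parallels that of [21]. The new ingredient is a way of emptying and refilling a pipe that keeps the mean position of each of its particles fixed. In higher dimension, we project onto a convex relaxation of $\mathcal K$, and show that after adding Gaussian noise the projection lands in $\mathcal K$ itself.

## 2 Notations and Definitions

Fix $p\in(1,\infty)$, let $p'=p/(p-1)$, and let $\mu_1,\mu_2\in\mathcal P_p(\mathbb R^d)$ be in convex order. The set $\mathcal K$ of *calibrated models* consists of the laws of $X=(X_1,X_2)$ with $X_i\sim\mu_i$ and $\mathbb E[X_2|X_1]=X_1$. It is convex and weakly compact. We write $\mu^x$ for the law of $X_2$ given $X_1=x$, and $\mathbb E^\mu_1$ for the conditional expectation given $X_1$.

A coupling $(X,X')$ of $\mu$ and $\mu'$ is *bicausal* if, given $(X_1,X_1')$, the variables $X_2$ and $X_2'$ have laws $\mu^{X_1}$ and $\mu'^{X_1'}$. Its size is $(\mathbb E|X_1-X_1'|^p+\mathbb E|X_2-X_2'|^p)^{1/p}$. The adapted Wasserstein distance $\mathbb W_p^{\rm ad}$ is the infimum of these sizes. Requiring $X_1=X_1'$ gives the larger distance
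$$\mathbb F_p(\mu,\mu'):=\Big(\int\mathbb W_p(\mu^x,\mu'^x)^p\,\mu_1(dx)\Big)^{1/p}.$$
For a bicausal coupling of size $\varepsilon$, the triangle inequality gives
$$\mathbb F_p(\mu,\mu')\le\varepsilon+\big\|\mathbb W_p(\mu^{X_1},\mu^{X_1'})\big\|_p.\tag{2.1}$$
For fixed $\mu$, the last term vanishes with $\varepsilon$, by Lusin's theorem and uniform integrability. So the two distances define the same topology on $\mathcal K$.

**Definition 2.1.** The *calibrated distance* $\mathbb D_p(\mu,\mu')\in[0,\infty]$ is the infimum of the $\mathbb W_p^{\rm ad}$-lengths of continuous curves in $\mathcal K$ from $\mu$ to $\mu'$.

When $d=1$, let $F_2$ and $Q$ be the distribution and quantile functions of $\mu_2$. Let $q$ be the density of the absolutely continuous part of $\mu_2$. With $0/0=0$ and $c/0=\infty$ for $c>0$, set
$$J(y):=\int\big|\mu^x((-\infty,y])-\mu'^x((-\infty,y])\big|\,\mu_1(dx),\qquad \mathbb J_p(\mu,\mu'):=\Big(\int\frac{J^p}{q^{p-1}}\,dy\Big)^{1/p}.$$
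The function $J$ is a traffic intensity, as in Carlier, Jimenez & Santambrogio [10].

## 3 Main Results

We use the regularity assumption of [17].

**Assumption 3.1.** The criterion $g$ has a linear functional derivative:
$$g(\mu')-g(\mu)=\int_0^1\!\!\int\delta_mg\big(\mu+\lambda(\mu'-\mu),x\big)\,(\mu'-\mu)(dx)\,d\lambda .$$
Moreover, $\delta_mg$ is $C^1$ in $x$. Its gradient is jointly continuous and bounded by $C(1+|x|^{p-1})$, locally uniformly in $\mu$.

### 3.1 Integrating the Semi-Static Sensitivity

For $\mu\in\mathcal K$, define
$$\Upsilon_g(\mu)^{p'}:=\inf_{f_1,f_2,h}\mathbb E^\mu\Big[\big|\mathbb E_1^\mu[\partial_{x_1}\delta_mg]+\nabla f_1(X_1)-h(X_1)\big|^{p'}+\big|\partial_{x_2}\delta_mg+\nabla f_2(X_2)+h(X_1)\big|^{p'}\Big].$$
Here $f_1,f_2$ are $C^1$ with bounded gradients, and $h$ is bounded and continuous. This is the formula of [17], which we take as a definition at models not covered by that paper. When $d=1$, derivatives are dense in $\mathbb L^{p'}(\mu_1)$, so the first term can be removed.

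**Proposition 3.2.** *Let $\mu,\mu'\in\mathcal K$.*

*(i) If $g$ satisfies Assumption 3.1 and $\mathbb D_p(\mu,\mu')<\infty$, then*
$$|g(\mu')-g(\mu)|\le\mathbb D_p(\mu,\mu')\,\sup_{\mathcal K}\Upsilon_g .$$

*(ii) If $d=1$, then*
$$\mathbb D_p(\mu,\mu')=\sup\big\{g(\mu')-g(\mu):\ g\text{ satisfies Assumption 3.1},\ \Upsilon_g\le1\text{ on }\mathcal K\big\}.$$
*When this value is finite, a shortest curve exists.*

### 3.2 One Asset

Let $d=1$. Our first main result requires no regularity or irreducibility of the marginals.

**Proposition 3.3.** *For all $\mu,\mu'\in\mathcal K$,*
$$\max(\mathbb F_p,\mathbb J_p)\ \le\ \mathbb D_p\ \le\ 14p\,\big(\mathbb F_p^p+\mathbb J_p^p\big)^{1/p}.$$

The next condition is a weak reverse Hölder inequality for the quantile function.

**Assumption R.** The function $Q$ is locally absolutely continuous on $(0,1)$. There is $A<\infty$ such that, whenever $[u-2r,u+2r]\subset(0,1)$,
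$$r^{p-1}\int_{u-r}^{u+r}Q'(v)^p\,dv\le A^p\big(Q(u+2r)-Q(u-2r)\big)^p .$$

**Proposition 3.4.** *Let the support of $\mu_2$ have at least three points.*

*(i) The distance $\mathbb D_p$ is finite on $\mathcal K$ for every $\mu_1$ if and only if*
$$\int\min(F_2,1-F_2)^p\,q^{1-p}\,dy<\infty .$$
*In that case the diameter of $\mathcal K$ is bounded uniformly in $\mu_1$.*

*(ii) There is $C$ such that $\mathbb D_p\le C\,\mathbb F_p$ on $\mathcal K$ for every $\mu_1$ if and only if Assumption R holds.*

*(iii) If $\mu_2$ has a unimodal density, then $\mathbb F_p\le\mathbb D_p\le266p\,\mathbb F_p$.*

**Remark 3.5.**

- The proof of the lower bound in Proposition 3.3 also applies to curves of arbitrary couplings, with $h=0$. So on the line, excluding arbitrage along the way multiplies the length by at most $28p$.
- Assumption R holds when $\mu_2$ has a density that is continuous and positive on a compact interval and zero elsewhere, as in [17]. The conditions of [17] on the joint law play no role here.
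- If $\mathbb J_p(\mu,\mu')=\infty$, some criteria have arbitrarily small sensitivity at every calibrated model, while their values at $\mu$ and $\mu'$ differ by one.

### 3.3 Several Assets

Our second main result holds in every dimension and for every first marginal.

**Proposition 3.6.** *Let $d\ge1$ and $p=2$. Let $\mu_2$ have density $e^{-W}$ with respect to $\mathcal N(0,\sigma^2I_d)$, where $W:\mathbb R^d\to(-\infty,\infty]$ is convex. Then, for all $\mu,\mu'\in\mathcal K$,*
$$\mathbb D_2(\mu,\mu')\le9\,\big(\sigma\sqrt d\ \mathbb F_2(\mu,\mu')\big)^{1/2}.$$
*In particular, $\mathcal K$ has finite diameter, and $\mathbb D_2$ induces the adapted Wasserstein topology.*

**Remark 3.7.** We do not know whether the exponent $1/2$ can be improved when $d\ge2$. We treat two dates only, and the constants are not optimized.

## 4 Illustration

Let $p=2$. The forward variance $v^2:=\mathbb E|X_2-X_1|^2$ is the same in all calibrated models. The conditionally independent coupling gives $\mathbb F_2\le\sqrt2\,v$. Below, $C$ denotes an absolute constant.

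**Bachelier and Black–Scholes marginals.** Normal and log-normal densities are unimodal. Hence
$$\sup_{\mathcal K}g-\inf_{\mathcal K}g\le C\,v\,\sup_{\mathcal K}\Upsilon_g .$$
For $d$ assets, suppose that $\mu_2$ is a nondegenerate Gaussian law whose covariance has largest eigenvalue $\sigma^2$. Then the same inequality holds with $(\sigma v\sqrt d)^{1/2}$ in place of $v$.

For one asset, the kernel $x\mapsto\mu^x$ is $\ell$-Lipschitz, with $\ell=1$ in the Bachelier model and $\ell=e^{\sigma^2/2}$ in the Black–Scholes model. Set $L=C(1+\ell)$. Applying (2.1) and integrating along a shortest curve gives a bound for the robust value of [17] at every radius:
$$\sup_{\mu'\in\mathcal K,\ \mathbb W_2^{\rm ad}(\mu,\mu')\le r}g(\mu')\ \le\ g(\mu)+Lr\sup_{\rho\in\mathcal K,\ \mathbb W_2^{\rm ad}(\mu,\rho)\le Lr}\Upsilon_g(\rho).$$

**A bimodal marginal.** Let $\mu_2=\frac12\mathcal N(-1,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$, as before a binary announcement. We show in Appendix A that
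$$\sup_{\mu_1}\operatorname{diam}(\mathcal K,\mathbb D_2)=\exp\frac{1+o(1)}{4\sigma^2}\qquad(\sigma\to0).\tag{4.1}$$
The density is smooth and positive, yet first-order model risk can understate the price range by an exponentially large factor.

## 5 Proofs

We use two results of Ambrosio, Gigli & Savaré [2, Theorems 8.2.1 and 8.3.1]. Let $(m_t)$ be a weakly continuous curve in $\mathcal P_p$ solving $\partial_tm+\operatorname{div}(vm)=0$.

- If $\iint|v|^p\,dm_t\,dt<\infty$, there is a process with marginals $m_t$ whose paths are absolutely continuous and solve $\dot\gamma_t=v_t(\gamma_t)$.
- If $\int\|v_t\|_{\mathbb L^p(m_t)}\,dt<\infty$, then $\mathbb W_p(m_s,m_t)\le\int_s^t\|v_r\|_{\mathbb L^p(m_r)}\,dr$.

### 5.1 A Mean Value Inequality and its Converse

**Lemma 5.1.** *Let $d=1$, and suppose that the supremum $D$ in Proposition 3.2 (ii) is finite. Then there are a random variable $X_1$ and an absolutely continuous process $(Y_t)_{t\in[0,1]}$ such that the laws of $(X_1,Y_t)$ form a curve in $\mathcal K$ from $\mu$ to $\mu'$, and*
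$$\mathbb E\int_0^1|\dot Y_t|^p\,dt\le D^p.$$

**Proof of Proposition 3.2.** (i) Let $\rho'\to\rho$ in $\mathcal K$. Take bicausal couplings $(X,X')$ of size $\varepsilon=(1+o(1))\mathbb W_p^{\rm ad}(\rho,\rho')$, and set $\Delta=X'-X$. By (2.1), all mixtures of $\rho$ and $\rho'$ converge to $\rho$, uniformly in the mixing weight. The marginals are fixed, so $|X|^p+|X'|^p$ is uniformly integrable. Assumption 3.1 and Hölder's inequality then give
$$g(\rho')-g(\rho)=\mathbb E[\partial_x\delta_mg(\rho,X)\cdot\Delta]+o(\varepsilon).$$
The same expansion for $f_i(X_i)$ gives $\mathbb E[\nabla f_i(X_i)\cdot\Delta_i]=o(\varepsilon)$.

By bicausality, we may replace $\partial_{x_1}\delta_mg$ by $\mathbb E_1^\rho[\partial_{x_1}\delta_mg]$. Bicausality also gives $\mathbb E[h(X_1)\cdot(\Delta_2-\Delta_1)]=0$. Adding these terms and applying Hölder's inequality, we obtain
$$|g(\rho')-g(\rho)|\le(\Upsilon_g(\rho)+o(1))\,\varepsilon .$$
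Along an $L$-Lipschitz curve, $g$ therefore has pointwise Lipschitz constant at most $L\sup\Upsilon_g$ at every time. This proves (i).

(ii) Part (i) gives $D\le\mathbb D_p$. The curve of Lemma 5.1 has length at most $\int_0^1\|\dot Y_t\|_p\,dt\le D$. ∎

**Proof of Lemma 5.1.** We apply the classical duality between a Finsler distance and subsolutions of the eikonal equation, in finite dimension. Let $(\phi_i)$ be dense in $C_c^\infty(\mathbb R^2)$ for the $C^1$ norm. Set
$$M_n(\rho)=\Big(\int\phi_i\,d\rho\Big)_{i\le n},\qquad S(\rho,\phi)=\|\partial_{x_2}\phi\|_{\mathbb L^{p'}(\rho)}.$$
For $a,\xi\in\mathbb R^n$, define
$$|\xi|_{n,a}:=\frac{|\xi|}n+\sup_{\rho\in\mathcal K}\big(1-n|a-M_n(\rho)|\big)^+\,S\Big(\rho,\sum_i\xi_i\phi_i\Big).$$
These norms are uniformly equivalent to $|\xi|$, and they are Lipschitz in $a$.

**Step 1.** Let $u$ be the distance from $M_n(\mu)$ in the Finsler metric given by the dual norms. Then $|\nabla u(a)|_{n,a}\le1$ almost everywhere. Its mollifications satisfy $|\nabla u_\varepsilon(a)|_{n,a}\le1+C_n\varepsilon$ everywhere. So $g=u_\varepsilon\circ M_n$ satisfies Assumption 3.1, and $\Upsilon_g\le1+C_n\varepsilon$ on $\mathcal K$. Letting $\varepsilon\to0$ gives $u(M_n(\mu'))\le D$.

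There is thus a Lipschitz curve $a^n:[0,1]\to\mathbb R^n$ from $M_n(\mu)$ to $M_n(\mu')$ with
$$|\xi\cdot\dot a^n_t|\le(D+1/n)\,|\xi|_{n,a_t^n}\qquad\text{for all }\xi\text{ and almost every }t.\tag{5.1}$$
At distance at least $1/n$ from $M_n(\mathcal K)$, its speed is at most $(D+1)/n$. So it stays within $(D+2)/n$ of $M_n(\mathcal K)$.

**Step 2.** Each coordinate of $a^n$ is Lipschitz, uniformly in $n$. Pass to a subsequence along which every coordinate converges. By compactness of $\mathcal K$, the limits are $\int\phi_i\,d\rho_t$ for a weakly continuous curve $(\rho_t)$ in $\mathcal K$.

Any $\rho^n\in\mathcal K$ with $|M_n(\rho^n)-a_t^n|\to0$ converge weakly to $\rho_t$. Hence $\limsup_n|e_i|_{n,a^n_t}\le S(\rho_t,\phi_i)$, where $e_i$ is the $i$th basis vector. By (5.1), Fatou's lemma and density,
$$\Big|\int\phi\,d(\rho_t-\rho_s)\Big|\le D\int_s^tS(\rho_r,\phi)\,dr,\qquad\phi\in C_c^\infty(\mathbb R^2).$$
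Taking difference quotients in time, we get, for $\varphi\in C_c^\infty((0,1)\times\mathbb R^2)$,
$$\Big|\iint\partial_t\varphi\,d\rho_t\,dt\Big|\le D\,\|\partial_{x_2}\varphi\|_{\mathbb L^{p'}(\rho_tdt)}.$$
The Hahn–Banach theorem provides $v$ with $\|v\|_{\mathbb L^p(\rho_tdt)}\le D$ and $\partial_t\rho+\partial_{x_2}(v\rho)=0$. The required process is the one associated with the vector field $(0,v)$. ∎

### 5.2 The One-Asset Case

The next lemma sends a unit mass from $0$ to $1$ through a pipe of thickness $w$. Every particle of the pipe keeps its mean and returns to its place. The proof is deferred to Subsection 5.4.

**Lemma 5.2.** *There is a function $c\ge0$, with $\int_0^1c\le7p\,2^{1/p}$, that has the following property. Let $w:(0,1)\to(0,1]$ be Borel, with $\int w^{1-p}<\infty$. Then there are probability measures $P_t$ and $K_t^z$ on $[0,1]$, for $t\in[0,1]$ and $z\in(0,1)$, depending measurably on $(w,z)$, such that:*

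*(i) $P_t$ has mean $t$, $K_t^z$ has mean $z$, and $K_0^z=K_1^z=\delta_z$;*

*(ii) $P_t+\int K_t^z\,w(z)\,dz=(1-t)\delta_0+t\delta_1+w(y)\,dy$;*

*(iii) for $s\le t$,*
$$\mathbb W_p(P_s,P_t)^p+\int\mathbb W_p(K_s^z,K_t^z)^p\,w(z)\,dz\le\Big(\int_s^tc\Big)^p\int_0^1w^{1-p}.$$

**Proof of Proposition 3.3.**

**Step 1: the lower bound.** Assume that $D=\mathbb D_p(\mu,\mu')$ is finite, and take the process of Lemma 5.1. Then $\mathbb F_p\le\|Y_1-Y_0\|_p\le D$.

Next, $J(y)$ is at most the probability that $y$ lies between $Y_0$ and $Y_1$. Since $Y_t\sim\mu_2$, the area formula gives, for every Borel $b\ge0$,
$$\int bJ\,dy\le\mathbb E\int_0^1b(Y_t)|\dot Y_t|\,dt\le D\,\|b\|_{\mathbb L^{p'}(\mu_2)}.$$
Take $b=\min(n,(J/q)^{p-1})$, modified to vanish on a Lebesgue null set that carries the singular part of $\mu_2$. Then $\int b^{p'}d\mu_2\le\int bJ\,dy<\infty$, so $\int bJ\,dy\le D^p$. Letting $n\to\infty$ gives $\mathbb J_p\le D$.

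**Step 2: the pipes.** Assume that $\mathbb J_p<\infty$. Couple $Y\sim\mu^{X_1}$ and $Y'\sim\mu'^{X_1}$ monotonically given $X_1$. Write $\omega=(X_1,Y,Y')$, $Z=Y'-Y$ and $I_\omega=[Y\wedge Y',Y\vee Y')$. Then
$$\mathbb E|Z|^p=\mathbb F_p^p,\qquad\mathbb P(y\in I_\omega)=J(y).$$
Give the particle $\omega$ the pipe
$$R_\omega(dy):=\mathbf 1_{I_\omega}(y)\,\min\Big(\frac1{|Z|},\frac{q(y)}{J(y)}\Big)\,dy .$$
There is room for all the pipes, because $\mathbb E[R_\omega]\le q\,dy\le\mu_2$.

If $Z\ne0$, then $R_\omega$ is the image of a density $w_\omega\le1$ on $(0,1)$ under $s\mapsto Y+sZ$. This density is almost surely positive almost everywhere, and
$$\mathbb E\Big[|Z|^p\int_0^1w_\omega^{1-p}\Big]=\mathbb E\int_{I_\omega}\max(|Z|,J/q)^{p-1}\,dy\le\mathbb F_p^p+\mathbb J_p^p.\tag{5.2}$$
Apply Lemma 5.2 to $w_\omega$ and carry the result back to $I_\omega$. This gives measures $P_t^\omega$ and $K_t^{\omega,z}$. If $Z=0$, put $P_t^\omega=\delta_Y$ and $R_\omega=0$.

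**Step 3: the curve.** Fix $\nu\in\mathcal K$, and let $\nu(dx|z)$ be the law of $X_1$ given $X_2=z$ under $\nu$. Define $\rho_t$ by
$$\begin{aligned}2\rho_t(dx,dy):={}&\mathbb E\big[\delta_{X_1}(dx)P_t^\omega(dy)\big]+\mathbb E\int R_\omega(dz)\,\nu(dx|z)\,K_t^{\omega,z}(dy)\\&+\int(\mu_2-\mathbb ER_\omega)(dz)\,\nu(dx|z)\,\delta_z(dy).\end{aligned}$$
Its first marginal is $\mu_1$. Its second marginal is $\mu_2$, by Lemma 5.2 (ii).

By Lemma 5.2 (i), the first term has conditional mean $\mathbb E[Y+tZ|X_1]=X_1$. The other two terms together have the same conditional mean as $\nu$. So $\rho_t\in\mathcal K$, with $\rho_0=\frac12(\mu+\nu)$ and $\rho_1=\frac12(\mu'+\nu)$.

The mixing weights do not depend on $t$. Convexity of $\mathbb W_p^p$, Lemma 5.2 (iii) and (5.2) therefore give
$$2\,\mathbb F_p(\rho_s,\rho_t)^p\le\Big(\int_s^tc\Big)^p\big(\mathbb F_p^p+\mathbb J_p^p\big).$$
So the curve has length at most $7p(\mathbb F_p^p+\mathbb J_p^p)^{1/p}$. Taking first $\nu=\mu$ and then $\nu=\mu'$ joins $\mu$ to $\mu'$. ∎

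Proposition 3.4 is proved in Appendix A.

### 5.3 The Multi-Asset Case

By scaling, assume that $\sigma=1$, and write $\gamma=\mathcal N(0,I_d)$. We use the contraction theorem of Caffarelli [9], in the following form.

> *Let $e^{V}\gamma$ and $e^{-W}\gamma$ be probability measures with finite second moments, where $V$ is finite and convex and $W$ is convex. Then the first is mapped to the second by the 1-Lipschitz gradient of a convex function.*

See Fathi, Gozlan & Prod'homme [14, Theorem 1] for a compactly supported target. The general case follows by truncating the target.

Choose $(X_1,Y)\sim\mu$ and $(X_1,Y')\sim\mu'$ with $\|Y-Y'\|_2=\mathbb F_2$. Let $N\sim\gamma$ be independent of $(X_1,Y,Y')$. In the Hilbert space of square-integrable random vectors, consider the closed convex sets
$$\mathcal C_0:=\{\zeta:\ \mathcal L(\zeta)\le_{\rm cx}\mu_2\},\qquad\mathcal C:=\{\zeta\in\mathcal C_0:\ \mathbb E[\zeta|X_1]=X_1\}.$$
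Let $\operatorname{Pr}$ be the metric projection onto $\mathcal C$.

**Lemma 5.3.** *If $\eta$ is a square-integrable function of $(X_1,Y,Y')$, then $\operatorname{Pr}(\eta+N)$ has law exactly $\mu_2$.*

**Proof of Proposition 3.6.** A projection onto a closed convex set satisfies
$$\|\operatorname{Pr}\xi'-\operatorname{Pr}\xi\|_2^2\le\langle\operatorname{Pr}\xi'-\operatorname{Pr}\xi,\ \xi'-\xi\rangle.$$
Apply this on a partition of the segment $[\xi,\xi']$, and use the Cauchy–Schwarz inequality. We obtain
$$\operatorname{length}\big(\operatorname{Pr}[\xi,\xi']\big)^2\le\langle\operatorname{Pr}\xi'-\operatorname{Pr}\xi,\ \xi'-\xi\rangle.\tag{5.3}$$
All the segments below consist of vectors covered by Lemma 5.3. Their projections, paired with $X_1$, define curves in $\mathcal K$. The $\mathbb W_2^{\rm ad}$-length of such a curve is at most its $\mathbb L^2$-length.

For $\lambda>0$, set $Y_\lambda=\operatorname{Pr}(\lambda Y+N)$ and $e_\lambda=\|Y-Y_\lambda\|_2$. Since $Y$ and $Y_\lambda$ have the same norm,
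$$\langle Y,Y-Y_\lambda\rangle=-\langle Y_\lambda,Y-Y_\lambda\rangle=e_\lambda^2/2 .$$
Since $Y\in\mathcal C$, we also have $\langle\lambda Y+N-Y_\lambda,\,Y-Y_\lambda\rangle\le0$. Thus $(\lambda+1)e_\lambda^2/2\le\sqrt d\,e_\lambda$, and
$$e_\lambda\le2\sqrt d/\lambda .$$

By (5.3), the squared length of the curve from $Y_\lambda$ to $Y_{2\lambda}$ is at most
$$\lambda\langle Y_{2\lambda}-Y_\lambda,Y\rangle\le\lambda e_\lambda^2/2\le2d/\lambda .$$
Summing over $\lambda,2\lambda,4\lambda,\dots$, we join $Y_\lambda$ to $Y$ with length at most $5\sqrt{d/\lambda}$. The same holds for $Y'_\lambda=\operatorname{Pr}(\lambda Y'+N)$ and $Y'$.

Finally, project the segment from $\lambda Y+N$ to $\lambda Y'+N$. By (5.3), its squared length is at most
$$\lambda\langle Y_\lambda'-Y_\lambda,\,Y'-Y\rangle\le\lambda\mathbb F_2^2+4\sqrt d\,\mathbb F_2 .$$
Take $\lambda=3\sqrt d/\mathbb F_2$. The total length is at most $(10/\sqrt3+\sqrt7)(\sqrt d\,\mathbb F_2)^{1/2}$, and $10/\sqrt3+\sqrt7<9$. The assertion on the topology follows from (2.1). ∎

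At $\lambda=0$, the construction gives the stretched Brownian motion of Backhoff-Veraguas, Beiglböck, Huesmann & Källblad [3].

**Proof of Lemma 5.3.** Let $\xi=\eta+N$. Let $\zeta_\varepsilon$ minimize
$$\|\zeta-\xi\|_2^2+\varepsilon^{-1}\|\mathbb E[\zeta|X_1]-X_1\|_2^2$$
over $\mathcal C_0$. The minimum is at most $\|\operatorname{Pr}\xi-\xi\|_2^2$. Hence every weak limit point of $\zeta_\varepsilon$ lies in $\mathcal C$ and equals $\operatorname{Pr}\xi$. The distances to $\xi$ converge as well, so the convergence is strong. It therefore suffices to prove that $\zeta_\varepsilon\sim\mu_2$.

By the first-order condition, $\zeta_\varepsilon$ is the projection onto $\mathcal C_0$ of
$$\tilde\xi:=\eta+\varepsilon^{-1}\big(X_1-\mathbb E[\zeta_\varepsilon|X_1]\big)+N .$$
The correction is a function of $X_1$, so $\tilde\xi$ has a law of the form $m*\gamma$. This law equals $e^V\gamma$, where
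$$V(y)=\log\int e^{y\cdot z-|z|^2/2}\,m(dz)$$
is finite and convex. By Caffarelli's theorem, $T:=\nabla\Phi(\tilde\xi)\sim\mu_2$ for a convex $\Phi$ with 1-Lipschitz gradient.

We now use the link between contractions and convex-order projections found by Gozlan & Juillet [15]. The function $\psi=\Phi^*-|\cdot|^2/2$ is convex and lower semicontinuous, and $\tilde\xi-T\in\partial\psi(T)$. Also $\psi(T)$ is integrable, because $\Phi^*(T)=\tilde\xi\cdot T-\Phi(\tilde\xi)$. So, for $\zeta\in\mathcal C_0$,
$$\langle\tilde\xi-T,\ \zeta-T\rangle\le\mathbb E\psi(\zeta)-\mathbb E\psi(T)\le0 .$$
This identifies $T$ as the projection of $\tilde\xi$ onto $\mathcal C_0$. Hence $\zeta_\varepsilon=T\sim\mu_2$. ∎

### 5.4 A Martingale Pipe

**Proof of Lemma 5.2.** Let $\Gamma(z,y)=(z\wedge y)(1-z\vee y)$. Define $U(y)=\int\Gamma(z,y)w(z)\,dz$ on $[0,1]$, and extend it by zero. Since $0<w\le1$, on $(0,1)$ we have
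$$0<U\le y(1-y)/2\le1/8,\qquad|U'|\le1/2 .$$
On $\mathbb R$, we have $U''=m_0\delta_0+m_1\delta_1-w$, with $m_0,m_1\le1/2$. Put $\kappa=w/U$. With this choice, $w$ is quasi-stationary for the martingale diffusion with generator $\kappa^{-1}\partial_y^2$. We use the resolvent of this diffusion. For embeddings by resolvents, compare Cox, Hobson & Obłój [13].

**Step 1: the kernels.** Let $B$ be a Brownian motion with generator $\partial_y^2$, started at $z$. Let $\tau$ be its exit time from $(0,1)$, let $L^y$ be its occupation density, and set $A_s=\int_0^s\kappa(B_r)\,dr$.

Stop $B$ at $\tau$, or earlier if $\lambda A$ exceeds an independent standard exponential variable. Let $k_\lambda^z$ be the law of the stopped position. It has mean $z$ and depends measurably on $(w,z)$. It is weakly continuous in $\lambda$ and tends to $\delta_z$ as $\lambda\to\infty$. Set
$$G_\lambda(z,y):=\mathbb E\int_0^\tau e^{-\lambda A_s}\,dL_s^y .$$
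On $(0,1)^2$ we have $0<G_\lambda\le\Gamma$, and $G_\lambda$ is continuous in $y$ by Tanaka's formula. Itô's formula and the definition of the stopping rule give
$$k_\lambda^z=\delta_z+\partial_y^2G_\lambda(z,\cdot)\ \text{ on }\mathbb R,\qquad k_\lambda^z(dy)=\lambda\kappa(y)G_\lambda(z,y)\,dy\ \text{ on }(0,1).\tag{5.4}$$
Both $\int G_\lambda(z,\cdot)w(z)\,dz$ and $U/(1+\lambda)$ solve $-f''+\lambda\kappa f=w$ and vanish at $0$ and $1$. By the maximum principle,
$$\int G_\lambda(z,y)\,w(z)\,dz=\frac{U(y)}{1+\lambda}.\tag{5.5}$$

Let $\theta_t=2t(1-t)$ and $\lambda_t=1/\theta_t-1\ge1$. Define
$$K_t^z:=k_{\lambda_t}^z,\qquad P_t:=(1-t)\delta_0+t\delta_1-\theta_tU'' .$$
Since $\theta_tm_i\le t(1-t)$, $P_t$ is a probability measure. It has mean $t$, and density $\theta_tw$ on $(0,1)$. Properties (i) and (ii) follow from (5.4) and (5.5).

**Step 2: a gradient estimate.** Fix $z$ and $\lambda\ge1$, and set
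$$H:=-\lambda\,\partial_\lambda G_\lambda=\mathbb E\int_0^\tau\lambda A_se^{-\lambda A_s}\,dL_s^y .$$
Then $0<H\le\Gamma$. Also $H$ is continuous in $y$, because $G_\lambda$ is continuous in $y$, and convex and differentiable in $\lambda$. Differentiating (5.4) in $\lambda$ gives, on $(0,1)$,
$$\partial_y^2H=\lambda\kappa(H-G_\lambda)\le\lambda\kappa H .$$
We claim that
$$|\partial_yH|\le\sqrt\lambda\,H/U.\tag{5.6}$$

The function $\chi=U\partial_yH/H$ is locally Lipschitz, and almost everywhere
$$U\chi'\le U'\chi+\lambda wU-\chi^2\le\frac{|\chi|}2+\frac\lambda8-\chi^2 .$$
Wherever $|\chi|\ge\sqrt\lambda$, it follows that $\chi$ decreases and $(1/\chi)'\ge3/(8U)$.

Suppose that $\chi(y_0)>\sqrt\lambda$. Then $\chi>\sqrt\lambda$ on all of $(0,y_0]$, so
$$\frac1{\chi(y_0)}\ge\frac38\int_0^{y_0}\frac{dy}{U}=\infty,$$
which is absurd. The case $\chi(y_0)<-\sqrt\lambda$ is excluded in the same way on $[y_0,1)$. This proves (5.6).

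By concavity of $U$, the ratio $\Gamma(z,\cdot)/U$ is bounded. So $H(z,\cdot)$, extended by zero, is Lipschitz on $\mathbb R$.

**Step 3: a moment estimate.** Apply Jensen's inequality to the normalized measure $e^{-\lambda A}\,dL^y\,d\mathbb P$. This gives $G_{\lambda/2}\ge G_\lambda\exp(H/(2G_\lambda))$. Since $x^p\le(2p/e)^pe^{x/2}$ for $x\geq0$, identity (5.5) at $\lambda/2$ yields
$$\frac\lambda{U(y)}\int G_\lambda\Big(\frac H{G_\lambda}\Big)^pw(z)\,dz\le\Big(\frac{2p}e\Big)^p\frac\lambda{1+\lambda/2}\le2\Big(\frac{2p}e\Big)^p.\tag{5.7}$$

**Step 4: the speeds.** By (5.4), $K_t^z$ solves the continuity equation with flux $(\dot\lambda/\lambda)\,\partial_yH$. Divide this flux by the density $\lambda wG_\lambda/U$. By (5.6), the resulting velocity satisfies
$$|v_t^z(y)|\le\frac{|\dot\lambda_t|}{\lambda_t^{3/2}}\ \frac1{w(y)}\ \frac H{G_\lambda},$$
and it vanishes on the atoms at $0$ and $1$. By (5.7),
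$$\iint|v_t^z|^p\,dK_t^z\,w(z)\,dz\le2\Big(\frac{2p}e\,\frac{|\dot\lambda_t|}{\lambda_t^{3/2}}\Big)^p\int_0^1w^{1-p}.$$

The flux of $P_t$ on $(0,1)$ is $1+\dot\theta_tU'\in[0,2]$. Its velocity therefore satisfies
$$\int|v_t|^p\,dP_t\le2^p\theta_t^{1-p}\int_0^1w^{1-p}.$$
Minkowski's inequality now gives (iii), with
$$c(t)=2\theta_t^{1/p-1}+2^{1/p}\,\frac{2p}e\,|\dot\lambda_t|\lambda_t^{-3/2}.$$
We have $\int_0^1|\dot\lambda|\lambda^{-3/2}dt=4$ and $\theta_t\ge\min(t,1-t)$. Hence $\int_0^1c\le4p+2^{1/p}\,8p/e\le7p\,2^{1/p}$. ∎

## A Discussion about Assumption R

We prove Proposition 3.4 and (4.1). The function $Q$ is locally absolutely continuous if and only if $q>0$ almost everywhere on $\{0<F_2<1\}$; see Bobkov & Ledoux [7, Appendix A]. In that case $q(Q)Q'=1$ almost everywhere on $\{Q'>0\}$. So, if $\Theta(0)=\Theta(1)=0$,
$$\int|\Theta(F_2)|^p\,q^{1-p}\,dy=\int_0^1|\Theta Q'|^p\,du.\tag{A.1}$$

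### A.1 Sufficiency

Sufficiency in (i) follows from Proposition 3.3, since $J\le2\min(F_2,1-F_2)$ and $\mathbb F_p\le2\|X_2\|_p$.

Now let Assumption R hold. Write the variables of Subsection 5.2 as $Y=Q(V)$ and $Y'=Q(V')$, with $V,V'$ uniform on $(0,1)$. Set
$$r(u)=\tfrac1{16}\,\mathbb P(V\wedge V'\le u<V\vee V'),\qquad\Delta(u)=Q(u+2r(u))-Q(u-2r(u)).$$
Then $J=16\,r(F_2)$. The function $r$ is $\frac18$-Lipschitz and vanishes at $0$ and $1$. Integrals in $u$ are taken over $\{r>0\}$.

If $|u-v|\le\frac89r(v)$, then $r(u)\ge\frac89r(v)\ge|u-v|$. Integrating Assumption R over $u$ and using Fubini's theorem, we get
$$2\,(8/9)^p\int(rQ')^p\le A^p\int\Delta^p .$$

Let $E_u$ be the event that $[u-2r(u),u+2r(u)]$ lies between $V$ and $V'$. Its probability is at least $16r(u)-8r(u)$, and $\Delta(u)\le|Z|$ on $E_u$. Hence
$$\int\Delta^p\le\mathbb E\Big[|Z|^{p-1}\int\mathbf 1_{E_u}\frac{\Delta(u)}{8r(u)}\,du\Big]\le\mathbb E\Big[|Z|^{p-1}\int_{V\wedge V'}^{V\vee V'}Q'(v)\int_{\{u:\,|u-v|\le2r(u)\}}\frac{du}{8r(u)}\,dv\Big].$$
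In the innermost integral, $\frac45r(v)\le r(u)\le\frac43r(v)$, so this integral is at most $5/6$. Thus $\int\Delta^p\le\mathbb E|Z|^p$, and (A.1) gives
$$\mathbb J_p^p\le\tfrac12(18A)^p\,\mathbb F_p^p.$$
This proves sufficiency in (ii).

Suppose that $\mu_2$ has a unimodal density, and let $|v-u|\le r$. Then $Q'\ge Q'(v)$ on at least one of $[v-r,v]$ and $[v,v+r]$. So $rQ'(v)\le Q(u+2r)-Q(u-2r)$, and Assumption R holds with $A^p=2$. Hence $\mathbb J_p\le18\,\mathbb F_p$, which proves (iii).

### A.2 Necessity

Let $\Theta$ be 1-Lipschitz on $[0,1]$, with $\Theta(0)=\Theta(1)=0$. Let $V$ be uniform, and choose a sign $\epsilon$ with
$$\mathbb P(\epsilon=\pm1\,|\,V)=\tfrac12\pm\tfrac18\big(\operatorname{sgn}(V-\tfrac12)+\Theta'(V)\big).$$
Let $x_+\ne x_-$ be the conditional means of $Q(V)$ given $\epsilon$ when $\Theta=0$. Let $\pi_\Theta$ be the law of $(x_\epsilon,Q(V))$.

All these laws have marginals $\frac12(\delta_{x_-}+\delta_{x_+})$ and $\mu_2$. The law $\pi_\Theta$ is a martingale if and only if
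$$\ell(\Theta):=\int\Theta\,dQ=-\int\Theta'Q\,du=0 .$$
For the pair $(\pi_0,\pi_\Theta)$, we have $J=\frac14|\Theta(F_2)|$.

Since $Q$ takes at least three values, there are nonnegative 1-Lipschitz functions $T_1,T_2$ with disjoint compact supports in $(0,1)$ and $\ell(T_i)>0$.

**Part (i).** Consider the vector space of Lipschitz functions $\Theta$, vanishing at $0$ and $1$, for which $\int|\Theta(F_2)|^pq^{1-p}<\infty$. If $\mathbb D_p$ is finite, this space contains $\ker\ell$, by Proposition 3.3. In particular it contains $\ell(T_2)T_1-\ell(T_1)T_2$. The supports are disjoint, so it contains $T_1$. It therefore contains every $\Theta$, including $\min(u,1-u)$.

**Part (ii).** By part (i), $Q$ is locally absolutely continuous and $\|T_iQ'\|_p<\infty$. Let $[u-2r,u+2r]\subset(0,1)$, and set
$$T=(2r-|\cdot-u|)^+,\qquad\Delta=Q(u+2r)-Q(u-2r).$$
Then $\ell(T)\le2r\Delta$ and $\ell(T)\le\int_{u-2r}^{u+2r}|Q|$. So there is $r_0>0$, independent of $u$, with the following property. For $r\le r_0$, the support of $T$ misses that of some $T_i$, and $\beta:=\ell(T)/\ell(T_i)\le1$. Then $\Theta=T-\beta T_i$ is 1-Lipschitz, and $\pi_\Theta\in\mathcal K$.

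Moving only the mass with $|V-u|\le2r$ gives $\mathbb F_p(\pi_0,\pi_T)\le(4r)^{1/p}\Delta$. Along the mixture from $\pi_T$ to $\pi_\Theta$, each of the two phases has density at least $q/4$ and flux of modulus $\frac18\beta T_i(F_2)$. Hence $\mathbb F_p(\pi_T,\pi_\Theta)\le\beta\|T_iQ'\|_p$. It follows that
$$\frac r4\,\|Q'\|_{\mathbb L^p(u-r,u+r)}\le\mathbb J_p(\pi_0,\pi_\Theta)\le C\,\mathbb F_p(\pi_0,\pi_\Theta)\le C'r^{1/p}\Delta .$$
This is Assumption R for $r\le r_0$. For larger $r$, divide $[u-r,u+r]$ into a fixed number of equal pieces and add the resulting inequalities. ∎

### A.3 The Bimodal Example

By Laplace's method, $\int_{-1}^1dy/q=\exp((1+o(1))/(2\sigma^2))$. The integral of $\min(F_2,1-F_2)^2/q$ over $\{|y|>1\}$ stays bounded. Proposition 3.3 then gives the upper bound in (4.1).

For the lower bound, choose $\Theta$ so that $\Theta(F_2)$ is piecewise linear and vanishes outside $(-1-\sigma,1+3\sigma)$. Let it equal $a\sigma$ on $[-1,1]$, $0$ at $1+\sigma$, and $-a(2+\sigma)$ at $1+2\sigma$. Its integral over $\mathbb R$ is zero, so $\ell(\Theta)=0$. For a small absolute constant $a$ and $\sigma\le1$, its slope is at most $q$ in absolute value, so $\Theta$ is 1-Lipschitz. Hence
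$$\mathbb D_2(\pi_0,\pi_\Theta)^2\ge\Big(\frac{a\sigma}4\Big)^2\int_{-1}^1\frac{dy}q,$$
which completes the proof of (4.1). ∎
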